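\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem*{aINN}{Assumption INN}
\newtheorem*{aFR}{Assumption FR}
\newtheorem*{aHL}{Assumption HL}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\1}{\mathbf 1}
\allowdisplaybreaks

\title{Large Deviations for Functionals of\\ Non-Gaussian Fractional $d=1/2$ Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duffy and Kasparis (2021) showed that bounded additive functionals and kernel functionals of a fractional process with $d=1/2$ converge to bounded limits. We ask how unlikely it is that such a functional overshoots the range of its limit. The probability is $\exp\{-n^{1-\rho+o(1)}\}$, where $\rho\in(0,1)$ varies with the level, so that a single process exhibits a continuum of large deviation speeds. Under a nondegeneracy condition we find the logarithm of the probability up to a factor $1+o(1)$, with an explicit constant. The innovations need only satisfy $\E\xi^2\log\log(3+|\xi|)<\infty$, and we give a necessary and sufficient condition on their law for the answer to agree with the Gaussian one. We also show that the exponent attached to a given empirical distribution is determined by the variance of its largest Gaussian convolution factor.
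\end{abstract}

\section{Introduction}

The precision of a time series regression depends on how the regressor distributes its time over the real line. For a stationary regressor that distribution is approximately the invariant law. For a fractionally integrated ($I(d)$) regressor with $d\in(1/2,3/2)$ it is described by a local time. Duffy and Kasparis (2021; henceforth DK) identified what happens at the boundary $d=1/2$. With $\beta_n^2=\mathrm{Var}(x_n)$ and $\int K=1$, they proved that
\begin{equation}\label{DK}
\frac1n\sum_{t=1}^nf(\beta_n^{-1}x_t)\overset d\to(f*\varphi_{\sigma_+^2})(X^-),\qquad
\frac{\beta_n}{nh_n}\sum_{t=1}^nK\Big(\frac{x_t-x}{h_n}\Big)\overset d\to\varphi_{\sigma_+^2}(X^-).
\end{equation}
Here $\varphi_w$ is the $N[0,w]$ density. For a type I process $\sigma_+^2=1/2$ and $X^-\sim N[0,1/2]$; for a type II process $\sigma_+^2=1$ and $X^-=0$.

Unlike a local time, the second limit in \eqref{DK} has a ceiling, $\varphi_{\sigma_+^2}(0)$, even when it is random. The first has the ceiling $\sup_y(f*\varphi_{\sigma_+^2})(y)$, which is typically well below $\sup f$. A finite sample can exceed these ceilings, and one that does so looks less dispersed than an $I(1/2)$ sample should. How unlikely is this, and does the answer depend on the law of the innovations?

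We answer both questions. Consider for example the type II process $(1-L)^{1/2}x_t=\xi_t\1\{t>0\}$, with smoothly distributed innovations such that $\E\xi_1^2\log^+|\xi_1|<\infty$. Under the conditions on $K$ and $h_n$ given below, for every $\lambda>1$,
\begin{equation}\label{example}
-\log\P\Big\{\frac{\beta_n}{nh_n}\sum_{t=1}^nK\Big(\frac{x_t-x}{h_n}\Big)\ge\lambda\varphi_1(0)\Big\}
\sim\frac2\pi\,(16e^\gamma)^{-1/\lambda^2}\,n^{1-1/\lambda^2},
\end{equation}
where $\gamma$ is Euler's constant. The level thus enters the power of $n$. Twice the usual number of observations near $x$ is seen with probability $\exp\{-(\pi^{-1}e^{-\gamma/4}+o(1))n^{3/4}\}$, even if $\xi_1$ has no moment of any order above two.

The mechanism is as follows. Each dyadic range of lags contributes about equally to the variance of an $I(1/2)$ process. The sample becomes more concentrated if the innovations happen to cancel the contribution of all lags beyond some $m$, and this costs a constant for each of the $n/m$ blocks of length $m$. We show that the total cost is asymptotic to $(e^{-\gamma}/8\pi)\,n/m_n$, where $m_n$ is the lag at which a \emph{truncated} variance reaches a value fixed by the level. The truncation is the only way in which the law of the innovations matters, and we determine exactly when it can be ignored.

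Large deviations have been studied on both sides of the boundary. Donsker and Varadhan (1985) obtain speed $n$ for stationary Gaussian sequences with continuous spectral density. Ghosh and Samorodnitsky (2009) show how long memory alters the speed for partial sums of moving averages. Chen, Li, Rosi\'nski and Shao (2011) treat the local times that arise when $d>1/2$. We know of no results for the functionals in \eqref{DK}.

The closest earlier work concerns the branching random walk, which shares with $I(1/2)$ processes a logarithmic correlation structure (on which see Neuman and Rosenbaum, 2018). Louidor and Perkins (2015) show that deviations of its empirical distribution are doubly exponentially unlikely, and find the leading coefficient in the top exponent; see also Louidor and Tsairi (2017), Chen and He (2019) and Zhang and Zhu (2026). The idea of removing a fraction of the variance, their `dilation' strategy, is the counterpart on a tree of the mechanism just described. Our Theorem~\ref{emp} has the same precision as their result, while Theorems~\ref{main}--\ref{ker} go one logarithm further. For Gaussian fields, Bolthausen and Deuschel (1993) showed that shifts can be cheaper than volume order, and Barashkov, Oikarinen and Wong (2024) relate small deviations of multiplicative chaos to a free energy. In our setting there is no branching or Markov property, no Gaussianity and no exponential moment. The main new step is a recursion over block lengths (Lemma~\ref{expmom}) that turns a first moment estimate into bounds on all exponential moments. It plays the role of Nelson's (1966) estimate in field theory.

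Section~\ref{sec:proc} defines the processes. Section~\ref{sec:ld} gives the sharp asymptotics, first under high-level conditions and then for the two functionals in \eqref{DK}. Section~\ref{sec:inn} examines the role of the innovations, and Section~\ref{sec:emp} treats the whole empirical distribution. The Appendices contain the proofs.

\paragraph{Notation}
Limits are as $n\to\infty$ unless stated otherwise, and $a_n\sim b_n$ means $a_n/b_n\to1$. The letters $C$ and $c$ stand for positive constants that may change from line to line. Convolution is written $*$. For a function $F(y,w)$, primes denote derivatives in $y$, and $\bar F(w):=\sup_yF(y,w)$. Relative entropy is written $H(\Q|\P)$.

\section{$I(1/2)$ processes}\label{sec:proc}

Let $\F_0$ be a $\sigma$-field, let $\{\xi_t\}_{t\ge1}$ be independent of it, and put $\F_t:=\F_0\vee\sigma(\xi_1,\dots,\xi_t)$. Following DK, we write
\begin{equation}\label{model}
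x_t=x_t^++x_t^-,\qquad x_t^+=\sum_{k=0}^{t-1}a_k\xi_{t-k},
\end{equation}
where $x_t^-$ is $\F_0$-measurable and $x_0^-:=0$.

\begin{aINN}
The $\xi_t$ are i.i.d.\ copies of a variable $\xi$ such that:
\begin{itemize}
\item[(i)] $\E\xi=0$, $\E\xi^2=1$ and $\E\xi^2\log\log(3+|\xi|)<\infty$;
\item[(ii)] its characteristic function $\psi$ has $\int|\psi|^p<\infty$ for some $p\in\mathbb N$.
\end{itemize}
\end{aINN}

\begin{aFR}
For some $\alpha\ne0$, $\delta>0$ and $\sigma_+^2\in(0,\infty)$:
\begin{itemize}
\item[(i)] $a_k=\alpha k^{-1/2}+O(k^{-1-\delta})$;
\item[(ii)] $\sum_{t=1}^n\E|x_t^--x_{t-1}^-|=O(n^\epsilon)$ for every $\epsilon>0$;
\item[(iii)] $\{\beta_n\}$ is a positive sequence with $\alpha^2\beta_n^{-2}\log n\to\sigma_+^2$.
\end{itemize}
\end{aFR}

\begin{rem}
\textbf{(a)} \textbf{FR} covers ARFIMA processes with $d=1/2$ of both types, with stable and invertible ARMA part and $\beta_n^2=\mathrm{Var}(x_n)$. For these, (i) holds with $\delta=1/2$. The sum in (ii) is bounded for type II, and its terms are $O(1/t)$ for type I. Condition (ii) also admits an intercept or finitely many level shifts.

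\textbf{(b)} \textbf{INN} adds only the iterated logarithm to the conditions of DK. They also allow a slowly varying factor in $a_k$, and treat mildly integrated arrays. We consider neither.
\end{rem}

The results are expressed through the truncated variances
\[
s_k:=\E[(a_k\xi/\beta_n)^2\wedge1],\qquad v_k:=\sum_{i=0}^{k-1}s_i,
\]
whose dependence on $n$ is suppressed. For $v\in(0,\sigma_+^2)$ define
\begin{equation}\label{mn}
m_n:=\min\{k:v_k\ge v\},\qquad\rho:=v/\sigma_+^2 .
\end{equation}
Since $\beta_n^2s_k=(1+o(1))a_k^2$ uniformly in $k$, we have $m_n=n^{\rho+o(1)}$.

\section{Large deviations for functionals of $I(1/2)$ processes}\label{sec:ld}

\subsection{Additive functionals}

Both functionals in \eqref{DK} have the form $n^{-1}\sum_tf_n(\beta_n^{-1}x_t)$. The next assumption concerns Borel functions $f_n$, a variance $v\in(0,\sigma_+^2)$ and a level $q$.

\begin{aHL}\leavevmode
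\begin{itemize}
\item[\textup{\textbf{HL1}}] For some $c>0$ and all large $n$, $0\le f_n\le n^{\rho-c}$.
\item[\textup{\textbf{HL2}}] There is a smooth $F:\R\times(0,\infty)\to[0,\infty)$ with $\partial_wF=F''/2$, such that $F$ and each of its derivatives are bounded on $\{w\ge w_0\}$ for each $w_0>0$, and for each $\epsilon\in(0,1)$
\[
\sup_{n^\epsilon\le k\le n}\ \sup_y\big|\E f_n(y+\beta_n^{-1}x_k^+)-F(y,v_k)\big|=o(\beta_n^{-2}).
\]
\item[\textup{\textbf{HL3}}] There is a $y_*$ such that $F(y_*,v)=q$, $\kappa:=-F''(y_*,v)>0$, and $\sup_{|y-y_*|\ge\eta}F(y,v)<q$ for all $\eta>0$.
\end{itemize}
\end{aHL}

Thus $v$ solves $\bar F(v)=q$. It is the value to which the variance $\sigma_+^2$ in \eqref{DK} must fall if the level $q$ is to come within reach.

\begin{thm}\label{main}
Under \textbf{INN}, \textbf{FR} and \textbf{HL},
\begin{equation}\label{sharp}
-\log\P\Big\{\frac1n\sum_{t=1}^nf_n(\beta_n^{-1}x_t)\ge q\Big\}\sim\frac{e^{-\gamma}}{8\pi}\,\frac n{m_n}.
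\end{equation}
\end{thm}

For a fixed transformation, only \textbf{HL3} has to be checked.

\begin{thm}\label{add}
Suppose \textbf{INN} and \textbf{FR} hold, $f$ is bounded and Borel, and $F(y,w):=(f*\varphi_w)(y)$ satisfies \textbf{HL3} for some $v\in(0,\sigma_+^2)$ and $q$. Then \eqref{sharp} holds with $f_n=f$.
\end{thm}

\begin{rem}
\textbf{(a)} Let $f$ be the indicator of $[-c,c]$ and $\Phi$ the standard normal distribution function. Then \textbf{HL3} holds for every $q\in(2\Phi(c/\sigma_+)-1,1)$, that is, for every level strictly between the ceiling and one, with $v=[c/\Phi^{-1}((1+q)/2)]^2$.

\textbf{(b)} The right side of \eqref{sharp} depends on $f$ and $q$ only through $v$. In particular the curvature $\kappa$ drops out. We make no claim about the constant when the maximum of $F(\cdot,v)$ is degenerate or not unique.

\textbf{(c)} The upper bound on the probability does not use \textbf{FR}(ii). It therefore holds uniformly over all deterministic trends that might be added to $x_t$.
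\end{rem}

\subsection{Kernel functionals}

\begin{thm}\label{ker}
Suppose \textbf{INN} and \textbf{FR} hold. Let $q>\varphi_{\sigma_+^2}(0)$ and $v:=1/(2\pi q^2)$, and suppose that:
\begin{itemize}
\item[(i)] $K$ is a bounded probability density with mean zero and finite variance;
\item[(ii)] $h_n\to0$, and $h_n\ge n^{-\rho+c}$ for some $c>0$ and all large $n$.
\end{itemize}
Then for each $x\in\R$,
\[
-\log\P\Big\{\frac{\beta_n}{nh_n}\sum_{t=1}^nK\Big(\frac{x_t-x}{h_n}\Big)\ge q\Big\}\sim\frac{e^{-\gamma}}{8\pi}\,\frac n{m_n}.
\]
\end{thm}

Every level above the ceiling is covered, and neither the kernel nor the bandwidth appears in the answer.

\section{The role of the innovation distribution}\label{sec:inn}

Let $c_a:=\lim_{j\to\infty}(\alpha^{-2}\sum_{k<j}a_k^2-\log j)$, which exists by \textbf{FR}(i), and set
\[
G_n:=\frac n{8\pi}\exp(c_a-\gamma-v\beta_n^2/\alpha^2),\qquad
\Gamma_n:=\alpha^{-2}\sum_{k<m_n}\E(a_k^2\xi^2-\beta_n^2)^+ .
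\]
The law of $\xi$ does not enter $G_n$.

\begin{thm}\label{univ}
In Theorems \ref{main}--\ref{ker}, minus the logarithm of the probability is asymptotic to $e^{-\Gamma_n}G_n$. It is asymptotic to $G_n$ if and only if
\begin{equation}\label{U}
\E\big[\xi^2\log|\xi|\,\1\{x<|\xi|\le e^x\}\big]\to0\qquad\text{as }x\to\infty.
\end{equation}
\end{thm}

\begin{rem}
\textbf{(a)} Condition \eqref{U} follows from $\E\xi^2\log^+|\xi|<\infty$, so $G_n$ is the Gaussian value. Since $\Gamma_n\ge0$, heavy tails can only make an unusually concentrated sample \emph{more} likely, to this order. Very large innovations contribute to the variance of $x_t$, but displace too few observations to have their full effect on the functional.

\textbf{(b)} If $\E\xi^2\1\{|\xi|>x\}\sim c/\log x$, then \textbf{INN}(i) holds and $\E(\xi^2-x^2)^+\sim c/\log x$. Hence $\Gamma_n\sim2c\log\log n$, and the Gaussian value is multiplied by $(\log n)^{-2c+o(1)}$.

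\textbf{(c)} For ARFIMA$(0,1/2,0)$ of either type, $a_k=\binom{2k}k4^{-k}$ and $\alpha^2=1/\pi$. Watson (1930) showed that
\begin{equation}\label{watson}
\pi\sum_{k<j}\binom{2k}k^24^{-2k}=\log j+\gamma+\log16+o(1).
\end{equation}
Thus $G_n=(2n/\pi)e^{-\pi v\beta_n^2}$. For type II, applying \eqref{watson} also to $\beta_n^2$ gives \eqref{example}.
\end{rem}

\section{The empirical distribution}\label{sec:emp}

Let $\hat\nu_n$ be the empirical distribution of $\beta_n^{-1}x_1,\dots,\beta_n^{-1}x_n$, and give the probability measures on $\R$ the weak topology. Let $\mathcal G_w$ be the set of laws $\varpi*N[0,w]$, with $\varpi$ an arbitrary law, and define
\[
v(\nu):=\sup\{w\in[0,\sigma_+^2]:\nu\in\mathcal G_w\},\qquad I(\nu):=1-v(\nu)/\sigma_+^2 .
\]

\begin{thm}\label{emp}
Suppose \textbf{INN} and \textbf{FR} hold. Let $\nu$ be a probability measure on $\R$ and $\eta>0$.
\begin{itemize}
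\item[(i)] For every open $O\ni\nu$, $\P\{\hat\nu_n\in O\}\ge\exp(-n^{I(\nu)+\eta})$ for all large $n$.
\item[(ii)] If $I(\nu)>0$, there is an open $O\ni\nu$ such that $\P\{\hat\nu_n\in O\}\le\exp(-n^{I(\nu)-\eta})$ for all large $n$.
\end{itemize}
\end{thm}

\begin{rem}
A law $N[\mu,w]$ has $I=(1-w/\sigma_+^2)^+$, and a compactly supported law has $I=1$. Where $I=0$ the theorem says only that the decay is slower than every stretched exponential. We do not pursue finer asymptotics there.
\end{rem}

\appendix

\section{Proofs under high-level conditions}

Throughout, \textbf{INN} and \textbf{FR} hold, $v\in(0,\sigma_+^2)$ is fixed, $n$ is large and $\beta:=\beta_n$. After rescaling $x_t$ and $\beta$, and changing the sign of $\xi$ if necessary, we may take $\alpha=1$. Then $|a_k|\le C(k+1)^{-1/2}$. Put $r(x):=\E\xi^2\1\{|\xi|>x\}$. By \textbf{INN}(i),
\begin{equation}\label{r}
r(n^c)=o(1/\log\beta)\qquad\text{for every }c>0.
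\end{equation}

Using \textbf{HL1}, fix $\epsilon_0\in(0,\rho/10)$ such that $f_n\le B:=n^{\rho-5\epsilon_0}$. Let $J$ be the power of two in $[n^{\epsilon_0},2n^{\epsilon_0})$, let $m$ be $m_n$ rounded up to a multiple of $J$, and put $N:=n/m$. Then $m\sim m_n$, and $J^2B/m$ and $Jm^{-1/8}$ are $O(n^{-c})$. From $0\le a_k^2-\beta^2s_k\le a_k^2r(\beta/|a_k|)$ and \eqref{r} we obtain $v_J\ge c$ and, uniformly over the stated ranges,
\begin{align}
0\le\beta^2(v_k-v_j)&\le C\log(ek/j),&&J\le j\le k\le n,\label{v1}\\
\beta^2(v-v_j)&=\log(m/j)+o(1),&&m\beta^{-6}\le j\le m.\label{v2}
\end{align}

Let $\chi(z):=|z|^3\wedge|z|$. Taylor's theorem and the heat equation give, for $s\ge0$ and $w-s\ge v_J$,
\begin{multline}\label{taylor}
F(y+z,w-s)-F(y,w)=zF'(y,w)+\tfrac12[(z^2\wedge1)-s]F''(y,w)\\+O(\chi(z)+s|z|+s^2).
\end{multline}
(For $|z|>1$, use that $F$ is Lipschitz.) Splitting the sum at $k=u^2$ shows that $\sum_k\chi(a_ku)\le C(|u|^3\wedge u^2)$. Hence, by dominated convergence,
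\begin{equation}\label{lind}
\sum_{k\ge0}\E\chi\big(a_k(1+|\xi|)/\beta\big)=o(\beta^{-2}).
\end{equation}
Finally, define
\[
S_n:=\frac{\beta^2}{\kappa m}\sum_{t=1}^n[f_n(x_t/\beta)-q],\qquad
\theta_0:=\frac{e^{-\gamma}}{4\pi},\qquad
\Lambda(\theta):=\frac\theta2\Big(\log\frac\theta{\theta_0}-1\Big).
\]

\subsection{Technical lemmas}

The first lemma is a local limit theorem. Its accuracy is due to the use of truncated variances.

\begin{lem}\label{llt}
Let $p_k$ be the density of $x_k^+/\beta$. For each $\epsilon\in(0,1)$, uniformly in $n^\epsilon\le k\le n$,
\[
\|p_k-\varphi_{v_k}\|_\infty+\|p_k-\varphi_{v_k}\|_1=o(\beta^{-2}).
\]
In particular, \textbf{HL2} holds for any fixed bounded Borel $f\ge0$, with $F(\cdot,w)=f*\varphi_w$.
\end{lem}

The next three lemmas assume \textbf{HL}. They concern a block of length $M$, in which a deterministic vector $\mu\in\R^M$ stands for the influence of the past. For $k\le t\le M$ put
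\[
X_{t,k}:=\mu_t+\sum_{i=k}^{t-1}a_i\xi_{t-i},\qquad f_t:=f_n(X_{t,0}/\beta),\qquad F_{t,k}:=F(X_{t,k}/\beta,v_k),
\]
\[
Y_M:=\frac{\beta^2}M\sum_{t=1}^M[f_t-\bar F(v_M)],\qquad
D:=\frac{\beta^2}M\sum_{t=1}^M[\bar F(v_M)-F(\mu_t/\beta,v_M)]\ge0 .
\]

\begin{lem}\label{block}
Uniformly in $m/J\le M\le n$, $J\le j\le M$ and $\mu$,
\begin{equation}\label{b1}
\frac{\beta^2}M\E\Big|\sum_{t=1}^Mf_t-\sum_{t=J}^MF_{t,j\wedge t}\Big|\le C\sqrt{\frac jM}\Big(\sqrt D+\log\frac{eM}j\Big)+o(1).
\end{equation}
Moreover $\E|Y_M+D|\le C(1+\sqrt D)$, and $\P\{Y_M>y\}\le Cy^{-1/2}$ for $y\ge1$.
\end{lem}

\begin{lem}\label{expmom}
For each $\theta>0$ and $T\in\{1,2,4,\dots\}$, $\limsup_n\sup_\mu\E e^{\theta Y_{Tm}}<\infty$.
\end{lem}

\begin{lem}\label{oneblock}
Let $S:=\beta^2(\kappa m)^{-1}\sum_{t=1}^{Tm}(f_t-q)$. For each $\theta>0$, with $T$ running through powers of two,
\[
\limsup_{T\to\infty}\ \limsup_{n\to\infty}\ \frac1T\log\sup_\mu\E e^{\theta S}\le\Lambda(\theta).
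\]
\end{lem}

For the lower bound we construct a filter that cancels the long lags, and then a measure under which the innovations follow that filter.

\begin{lem}\label{filter}
For each $\theta>0$ there is a real sequence $g=(g_k)_{k\ge0}$, depending on $n$, with $g_0=1$, such that for $\tilde a:=a*g$,
\[
m\sum_{k\ge1}g_k^2\to\theta,\qquad\sup_{k\ge1}|g_k|\le Cm^{-2/3},\qquad
\sum_{k\ge0}\tilde a_k^2=\log m+c_a-\log\frac\theta{\theta_0}+o(1).
\]
\end{lem}

\begin{lem}\label{tilt}
Let $\theta,\eta>0$, and let $y(\cdot)$ be a step function on $[0,1]$. There are probability measures $\Q=\Q_n$ on $\F_n$ such that:
\begin{itemize}
\item[(i)] $H(\Q|\P)\le(1+\eta+o(1))\theta N/2$;
\item[(ii)] if \textbf{HL} holds and $y(\cdot)\equiv y_*$, then $\E_\Q S_n\ge\frac N2[\log(\theta/\theta_0)+o(1)]$;
\item[(iii)] for each bounded Borel $f$, $n^{-1}\sum_{t=1}^nf(x_t/\beta)\to\int_0^1(f*\varphi_v)(y(u))\,du$ in $\Q$-probability.
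\end{itemize}
\end{lem}

\subsection{Proof of Theorem \ref{main}}

We first show that
\begin{equation}\label{laplace}
N^{-1}\log\E e^{\theta S_n}\to\Lambda(\theta)\qquad\text{for every }\theta>0.
\end{equation}
For $\lambda>0$ let $\mathcal Z_M(\lambda):=\sup_\mu\E\exp(\lambda\sum_{t\le M}f_t)$. This is nondecreasing in $M$, since $f_n\ge0$. Given $\F_M$, the observations after time $M$ form a new block with another vector $\mu$. Hence
\begin{equation}\label{submult}
\mathcal Z_{M+M'}(\lambda)\le\mathcal Z_M(\lambda)\mathcal Z_{M'}(\lambda).
\end{equation}
Take $\lambda=\theta\beta^2/(\kappa m)$ and $M=Tm$. Conditioning on $\F_0$ gives
\[
\log\E e^{\theta S_n}\le\log\mathcal Z_n(\lambda)-\lambda nq\le\lceil n/M\rceil\log\sup_\mu\E e^{\theta S}+\lambda Mq .
\]
The last term is $O(\beta^2)=o(N)$, so Lemma~\ref{oneblock} yields the upper bound in \eqref{laplace}. For the lower bound, Jensen's inequality and Lemma~\ref{tilt} give
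\[
\log\E e^{\theta S_n}\ge\theta\E_\Q S_n-H(\Q|\P)\ge N[\Lambda(\theta)-\eta\theta/2+o(1)],
\]
where $\eta>0$ is arbitrary.

The event in \eqref{sharp} is $\{S_n\ge0\}$, and we conclude by the G\"artner--Ellis argument. Markov's inequality gives $\log\P\{S_n\ge0\}\le N[\Lambda(\theta_0)+o(1)]$, and $\Lambda(\theta_0)=-\theta_0/2$. Now let $\theta>\theta_0$, so that $\Lambda'(\theta)>0$. Under the measure with density proportional to $e^{\theta S_n}$, \eqref{laplace} and Markov's inequality imply that $S_n/N\to\Lambda'(\theta)$ in probability. Hence
\[
\liminf_nN^{-1}\log\P\{S_n\ge0\}\ge\Lambda(\theta)-\theta\Lambda'(\theta)=-\theta/2 .
\]
Let $\theta\downarrow\theta_0$, and note that $\theta_0/2=e^{-\gamma}/(8\pi)$.\qed

\subsection{Proofs of Lemmas \ref{llt}--\ref{oneblock}}

\begin{proof}[Proof of Lemma \ref{llt}]
By \textbf{INN}, $|\psi(u)|\le e^{-c(u^2\wedge1)}$ and $|\psi'(u)|\le|u|\wedge1$. Put $\psi_i(\lambda):=\psi(a_i\lambda/\beta)$, $\Psi:=\prod_{i<k}\psi_i$ and $R(\lambda):=\Psi(\lambda)-e^{-v_k\lambda^2/2}$. By Fourier inversion, the Cauchy--Schwarz inequality and Plancherel's theorem, it suffices to show that $\|R\|_1+\|R\|_2+\|R'\|_2=o(\beta^{-2})$.

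Let $c_0:=1/\sup_i|a_i|$, and suppose first that $|\lambda|\le c_0\beta$. Then $|\psi_i-1|\le1/2$ and $|\Psi|\le e^{-c\lambda^2}$. Treating $|a_i\xi|\le\beta$ and $|a_i\xi|>\beta$ separately gives
\[
|\psi_i'(\lambda)+\lambda s_i|\le C(1+\lambda^2)\E\chi(a_i\xi/\beta).
\]
Also $|\psi_i'/\psi_i-\psi_i'|\le C|\lambda|^3a_i^4\beta^{-4}$. Summing over $i$ and using \eqref{lind}, we find that $\log\Psi+v_k\lambda^2/2$ and its derivative are $o(\beta^{-2})(1+\lambda^4)$. Since $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$, it follows that $|R|+|R'|\le o(\beta^{-2})e^{-c\lambda^2}$ on this range.

Now suppose $|u|>c_0$, where $u:=\lambda/\beta$. Then $\Sigma:=\sum_{i<k}(a_i^2u^2\wedge1)\ge c\beta^2$. Fix a set $\mathcal I$ of $p+1$ indices with $a_l\ne0$. For each $i$,
\[
\prod_{l\ne i}|\psi_l(\lambda)|\le Ce^{-c\Sigma}\sum_{l\in\mathcal I}|\psi(a_lu)|^p,
\]
and $\sum_{i<k}|\psi_i'|\le C\Sigma^{1/2}$ by the Cauchy--Schwarz inequality. Hence $|\Psi|+|\Psi'|\le Ce^{-c\beta^2}\sum_{l\in\mathcal I}|\psi(a_lu)|^p$. This range therefore contributes $O(\beta e^{-c\beta^2})$ to each of the three norms.
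\end{proof}

\begin{proof}[Proof of Lemma \ref{block}]
The terms with $t<J$ contribute at most $\beta^2JB/M=o(1)$ to \eqref{b1}. For $t\ge J$, \textbf{HL2} gives $\E(f_t|\F_{t-J})=F_{t,J}+o(\beta^{-2})$. The variables $f_t-\E(f_t|\F_{t-J})$ have variance at most $CB$, and are uncorrelated at lags of $J$ or more. Their sum thus has $L^2$ norm at most $C\sqrt{MJB}=o(M/\beta^2)$. It remains to bound
\[
\beta^2\sum_{k=J}^{j-1}\ \sum_{t=k+1}^M(F_{t,k}-F_{t,k+1}).
\]
Expand each difference by \eqref{taylor}, with $z=a_k\xi_{t-k}/\beta$ and $s=s_k$. By \eqref{lind} and $\sum_k|a_k|^3<\infty$, the remainders contribute $o(M)$ in $L^1$. For fixed $k$, the first and second order terms are martingale differences in $t$. (Decomposing by lag in this way follows Wu and Mielniczuk, 2002, and DK.)

\emph{Second order terms.} These are bounded predictable multiples of the centred variables $(a_k\xi_{t-k})^2\wedge\beta^2$. Split the latter according to whether $|\xi_{t-k}|\le\ell:=\sqrt M\beta^{-4}$, and centre each part. By orthogonality, the first parts contribute at most $C\sum_{k<M}a_k^2\ell\sqrt M=O(M\beta^{-2})$. The second parts contribute, in $L^1$, at most
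\[
CM\,\E\Big[\1\{|\xi|>\ell\}\sum_{k<M}(a_k^2\xi^2\wedge\beta^2)\Big]
\le CM\,\E\Big[\1\{|\xi|>\ell\}\,\xi^2\Big(1+\log^+\frac{M\beta^2}{\xi^2}\Big)\Big].
\]
This is at most $CMr(\ell)\log\beta=o(M)$, by \eqref{r}.

\emph{First order terms.} Because $\bar F(w)-F(\cdot,w)$ is nonnegative with bounded second derivative, $F'(y,w)^2\le C[\bar F(w)-F(y,w)]$. Moreover, by \eqref{v1},
\[
\beta|F'(X_{t,k+1}/\beta,v_{k+1})|\le\beta|F'(\mu_t/\beta,v_M)|+C|X_{t,k+1}-\mu_t|+C\log(eM/k),
\]
and $\E(X_{t,k+1}-\mu_t)^2\le C\log(eM/k)$. The sum over $t$ of the first order terms therefore has $L^2$ norm at most $C|a_k|\sqrt M[\sqrt D+\log(eM/k)]$. Summing over $k<j$ proves \eqref{b1}.

Now take $j=M$. Since $F_{t,t}=F(\mu_t/\beta,v_M)+O(\beta^{-2}\log(eM/t))$, we obtain $\E|Y_M+D|\le C(1+\sqrt D)$. Thus $\P\{Y_M>y\}\le C(1+\sqrt D)/(y+D)\le Cy^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{expmom}]
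Put
\[
U_M:=\sup_\mu\E e^{\theta Y_M}=\mathcal Z_M(\theta\beta^2/M)\,e^{-\theta\beta^2\bar F(v_M)}.
\]
We begin with a crude bound at $M_0:=m/J$. For $\lambda:=\theta\beta^2/M_0$ we have $\lambda JB\le1$. So for $t\ge J$,
\[
\E(e^{\lambda Jf_t}|\F_{t-J})\le1+2\lambda J\,\E(f_t|\F_{t-J})\le e^{C\lambda J}.
\]
Apply H\"older's inequality across the $J$ residue classes of $t$ modulo $J$, and condition successively within each class. This gives $\mathcal Z_{M_0}(\lambda)\le e^{1+C\lambda M_0}$, whence $U_{M_0}\le e^{C_\theta\beta^2}$.

Next let $M_0\le M\le n/2$. By \eqref{submult} and \eqref{v1},
\[
\sup_\mu\E e^{2\theta Y_{2M}}\le U_M^2\exp\{2\theta\beta^2[\bar F(v_M)-\bar F(v_{2M})]\}\le C_\theta U_M^2 .
\]
Splitting on the event $\{Y_{2M}>y\}$, and using the Cauchy--Schwarz inequality and Lemma~\ref{block}, we obtain
\[
U_{2M}\le e^{\theta y}+C_\theta y^{-1/4}U_M\qquad(y\ge1).
\]
If $\vartheta:=C_\theta y^{-1/4}\le1/2$, iteration yields $U_{2^iM_0}\le2e^{\theta y}+\vartheta^ie^{C_\theta\beta^2}$. Reaching $Tm$ takes $i\ge\log_2J\ge c\beta^2$ steps. For a large enough $y$, not depending on $n$, the last term is therefore at most one.
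\end{proof}

\begin{proof}[Proof of Lemma \ref{oneblock}]
Let $V_\epsilon$ be the operator on $L^2[0,T]$ of causal convolution with $t^{-1/2}\1\{t\ge\epsilon\}$. In parts I and II we fix $T$, put $M=Tm$, and prove that
\begin{equation}\label{det}
\limsup_n\sup_\mu\E e^{\theta S}\le\limsup_{\epsilon\to0}\ \epsilon^{-\theta T/2}\det(I+\theta V_\epsilon V_\epsilon^*)^{-1/2}.
\end{equation}
Part III estimates the determinant.

\textbf{I. Reduction to a quadratic form.} Choose $\mu=\mu(n)$ and a subsequence along which $\E e^{\theta S}$ tends to the left side of \eqref{det} and $D$ converges in $[0,\infty]$. Since $S=TY_M/\kappa+O(1)$, Lemma~\ref{expmom} shows that $\E e^{2\theta S}$ is bounded. If $D\to\infty$, then $S\to-\infty$ in probability by Lemma~\ref{block}, so $\E e^{\theta S}\to0$. We may therefore assume that $D$ is bounded.

Fix $\epsilon,\eta\in(0,1)$ and put $j:=\lceil\epsilon m\rceil$. Let $A$ be the $M\times M$ matrix with entries $A_{ti}=a_{t-i}\1\{t-i\ge j\}$, and $Z:=A(\xi_1,\dots,\xi_M)^\top$. Then $X_{t,j}=\mu_t+Z_t$ for $t\ge j$. The rows of $A$ have bounded norm. Writing $\xi$ as a bounded centred variable plus one of small variance thus shows that the $Z_t^2$ are uniformly integrable.

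Choose $\eta'>0$ such that $|F''(y,w)+\kappa|\le\eta\kappa$ whenever $|y-y_*|\le2\eta'$ and $|w-v|\le\eta'$. Define
\[
\mu_t^*:=(\mu_t-\beta y_*)\1\{t\ge j,\ |\mu_t-\beta y_*|\le\eta'\beta\}.
\]
Call $t\ge j$ \emph{good} if $|\mu_t-\beta y_*|\le\eta'\beta$ and $|Z_t|\le\eta'\beta$. For good $t$, Taylor's theorem, the heat equation and \eqref{v2} give
\begin{equation}\label{good}
\frac{\beta^2}\kappa(F_{t,j}-q)\le-\frac{1-\eta}2(\mu_t^*+Z_t)^2+\frac{1+\eta}2\log\frac1\epsilon+o(1).
\end{equation}
For any other $t\ge j$, the left side is at most $\beta^2[\bar F(v_j)-q]/\kappa\le C_\epsilon$, and $|\mu_t^*|\le|Z_t|$. So \eqref{good} holds once $C_\epsilon+2Z_t^2$ is added on the right. By \textbf{HL3} and the boundedness of $D$, the proportion of $t$ with $|\mu_t-\beta y_*|>\eta'\beta$ is $O(\beta^{-2})$. By uniform integrability, the added terms therefore sum to $o(m)$ in $L^1$. Finally, for $J\le t<j$ we have $\beta^2(F_{t,t}-q)\le C\log(em/t)$. Combining these bounds with \eqref{b1},
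\[
S\le-\frac{1-\eta}{2m}\|\mu^*+Z\|^2+\frac{(1+\eta)T}2\log\frac1\epsilon+\mathcal R,\qquad
\limsup_n\E|\mathcal R|\le C\sqrt\epsilon\log\frac e\epsilon,
\]
where $C$ depends on neither $\epsilon$ nor $\eta$. Splitting on $\{\mathcal R>\epsilon^{1/4}\}$ and writing $\tau:=(1-\eta)\theta/m$, we get
\begin{equation}\label{split}
\E e^{\theta S}\le e^{\theta\epsilon^{1/4}}\epsilon^{-(1+\eta)\theta T/2}\,\E e^{-\tau\|\mu^*+Z\|^2/2}+C\Big(\epsilon^{1/4}\log\frac e\epsilon\Big)^{1/2}+o(1).
\end{equation}

\textbf{II. Removal of $\mu^*$ and of the law of $\xi$.} Let $G$ be an independent standard Gaussian vector in $\R^M$. Then
\[
\E e^{-\tau\|\mu^*+Z\|^2/2}=\E e^{\mathrm i\sqrt\tau\langle G,\mu^*+Z\rangle}\le\E\prod_{i=1}^M\big|\psi\big(\sqrt\tau(A^\top G)_i\big)\big|.
\]
The coordinates of $A^\top G$ are Gaussian with bounded variance, so $\sqrt\tau\max_i|(A^\top G)_i|\to0$ in probability. Also $|\psi(u)|\le e^{-(1-\eta)u^2/2}$ near zero. The right side is therefore at most $\det(I+(1-\eta)\tau AA^\top)^{-1/2}+o(1)$.

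The matrix $m^{-1/2}A$ has the same nonzero singular values as the operator on $L^2[0,T]$ with kernel $\sqrt m\,A_{\lceil mt\rceil,\lceil mu\rceil}$. This kernel converges boundedly and almost everywhere to that of $V_\epsilon$. The operators thus converge in Hilbert--Schmidt norm, and the determinant tends to $\det(I+(1-\eta)^2\theta V_\epsilon V_\epsilon^*)$. Letting $n\to\infty$, $\eta\to0$ and $\epsilon\to0$ in \eqref{split}, in that order, proves \eqref{det}.

\textbf{III. The determinant.} Fix $b>0$. The function $E(z):=\sqrt{z/(z+b)}$ is analytic and bounded by one on $\mathrm{Re}\,z>0$. As a multiplier of Laplace transforms it defines a causal contraction, and hence a contraction $E$ of $L^2[0,T]$. With $\mathcal C:=V_\epsilon E$ we thus have $\mathcal C\mathcal C^*\le V_\epsilon V_\epsilon^*$. The operator $\mathcal C$ is causal convolution with the function $k$ whose Laplace transform is
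\[
\hat k(z)=\sqrt{\frac\pi{z+b}}-l(z)+(1-E(z))\,l(z),\qquad l(z):=\int_0^\epsilon t^{-1/2}e^{-zt}dt .
\]
Here $1-E$ belongs to $H^2$ of the half-plane, $|l|\le2\sqrt\epsilon$, and $|l(\mathrm i\omega)|\le C|\omega|^{-1/2}$. Consequently $k$ differs from $t^{-1/2}e^{-bt}\1\{t\ge\epsilon\}$ by $O(\sqrt\epsilon)$ in $L^2$, and $|\hat k(\mathrm i\omega)|^2\le C_b/(1+|\omega|)$.

Let $\phi(x):=x-\log(1+x)$, which is increasing and convex on $[0,\infty)$. Let $u_i$ be orthonormal eigenfunctions of $\mathcal C^*\mathcal C$, with eigenvalues $\lambda_i$. By Plancherel's theorem, $\lambda_i\le(2\pi)^{-1}\int|\hat k(\mathrm i\omega)|^2|\hat u_i(\mathrm i\omega)|^2d\omega$. By Bessel's inequality, $\sum_i|\hat u_i(\mathrm i\omega)|^2\le T$. Jensen's inequality now gives
\begin{align*}
\log\det(I+\theta V_\epsilon V_\epsilon^*)&\ge\sum_i[\theta\lambda_i-\phi(\theta\lambda_i)]\\
&\ge\theta\int_0^T(T-t)k(t)^2dt-\frac T{2\pi}\int_\R\phi(\theta|\hat k(\mathrm i\omega)|^2)\,d\omega .
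\end{align*}
As $\epsilon\to0$, dominated convergence applies to the last integral, and $\int_\epsilon^\infty t^{-1}e^{-2bt}dt=-\gamma-\log(2b\epsilon)+o(1)$. Hence
\begin{multline*}
\liminf_{T\to\infty}\liminf_{\epsilon\to0}\Big[\frac1T\log\det(I+\theta V_\epsilon V_\epsilon^*)+\theta\log\epsilon\Big]\\
\ge-\theta(\gamma+\log2b)-\frac1\pi\int_0^\infty\phi\Big(\frac{\pi\theta}{\sqrt{\omega^2+b^2}}\Big)d\omega .
\end{multline*}
Restrict the final integral to $[0,X]$, at a cost of $O(1/X)$ uniformly in $b$. As $b\to0$ and then $X\to\infty$, the linear part of $\phi$ contributes $\pi\theta\log(2X/b)+o(1)$ to the integral, and the logarithmic part contributes $-\pi\theta[1+\log(X/(\pi\theta))]+o(1)$. The right side of the display therefore tends, as $b\to0$, to
\[
\theta[1-\gamma-\log(4\pi\theta)]=-2\Lambda(\theta).
\]
With \eqref{det}, this proves the lemma.
\end{proof}

\subsection{Proofs of Lemmas \ref{filter} and \ref{tilt}}

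Let $a(z):=\sum_ka_kz^k$, and let $a^0_k$ be the coefficients of $a^0(z):=\sqrt\pi(1-z)^{-1/2}$. Since $a_k^0=k^{-1/2}+O(k^{-3/2})$, the sequence $a-a^0$ is absolutely summable.

\begin{proof}[Proof of Lemma \ref{filter}]
We use the Szeg\H o--Kolmogorov factorisation of prediction theory; see Rudin (1987, Ch.~17) for the facts about Hardy spaces. Let $P(\lambda):=|a(e^{\mathrm i\lambda})|^2\le C/|\lambda|$, and
\[
W(\tau):=\frac1{2\pi}\int_{-\pi}^\pi\log(1+\tau P),\qquad\text{so that}\qquad W'(\tau)=\frac1{2\pi}\int_{-\pi}^\pi\frac P{1+\tau P}.
\]
Define $P_0$ and $W_0$ likewise from $a^0$. As $\tau\to0$,
\[
W_0'(\tau)=\int_0^\pi\frac{d\lambda}{2\sin(\lambda/2)+\pi\tau}=\log\frac4{\pi\tau}+o(1).
\]
The function $P-P_0=2\mathrm{Re}[a^0\overline{(a-a^0)}]+|a-a^0|^2$ is integrable. By \eqref{watson}, its mean is $\sum_k[a_k^2-(a_k^0)^2]=c_a-\gamma-\log16$. As $x\mapsto x/(1+\tau x)$ is $1$-Lipschitz, dominated convergence shows that $W'-W_0'$ tends to this mean. Thus
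\[
W'(\tau)=\log(\theta_0/\tau)+c_a+o(1),\qquad\text{and on integrating,}\qquad W(\tau)=\tau[W'(\tau)+1+o(1)].
\]

Take $\tau=\theta/m$. Let $g(z)=\sum_kg_kz^k$ be the outer function with $|g|^2=e^W/(1+\tau P)$ on the unit circle and $g(0)>0$. Then $g(0)=1$, and the $g_k$ are real because $P$ is even. The product $a(z)g(z)$ lies in $H^1$ and has bounded boundary values, so it lies in $H^2$. By Parseval's identity,
\[
\sum_{k\ge0}g_k^2=e^W(1-\tau W')=1+\tau+o(\tau),\qquad\sum_{k\ge0}\tilde a_k^2=e^WW'=W'+o(1).
\]
These are the first and third claims. For the second, $\log g$ vanishes at the origin, and on the circle its real part is $\frac12[W-\log(1+\tau P)]$. This is at most $W/2$ and has $L^{3/2}$ norm $O(\tau^{2/3})$. By M.~Riesz's theorem that conjugation is bounded on $L^{3/2}$, $\log g$ has norm of the same order. Hence $|g_k|\le\|g-1\|_{L^1}\le e^{W/2}\|\log g\|_{L^1}\le C\tau^{2/3}$ for $k\ge1$.
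\end{proof}

\begin{proof}[Proof of Lemma \ref{tilt}]
Sequences indexed by time vanish for $t\le0$, their norms are taken over $1\le t\le n$, and $\Delta:=1-L$.

\textbf{I. A drift that sets the location.} The event $\Omega_0:=\{\|\Delta x^-\|_1\le1+2\E\|\Delta x^-\|_1\}$ has probability at least $1/2$. Let $\Q=\P(\cdot|\Omega_0)$ on $\F_0$. Put $\zeta_t:=\beta y(t/n)-x_t^-$ for $t\ge1$, so that $\|\Delta\zeta\|_1\le n^{o(1)}$ on $\Omega_0$. For $\bar\zeta_t:=m^{-1}\sum_{i=0}^{m-1}\zeta_{t-i}$, Young's inequality gives
\[
\|\Delta\bar\zeta\|_1\le n^{o(1)},\qquad\|\Delta\bar\zeta\|_2\le m^{-1/2}n^{o(1)},\qquad\|\zeta-\bar\zeta\|_2\le m^{1/2}n^{o(1)}.
\]
Define $\bar b:=\pi^{-1}a^0*\Delta\bar\zeta$, so that $a^0*\bar b=\bar\zeta$, and let $\delta_t:=(a*\bar b)_t-\zeta_t$. Since $\sum_{k<n}(a_k^0)^2\le C\beta^2$ and $a-a^0$ is summable, on $\Omega_0$ we have
\begin{equation}\label{drift}
\|\bar b\|_2\le n^{o(1)},\qquad\|\bar b\|_\infty\le m^{-1/2}n^{o(1)},\qquad n^{-1}\sum_{t\le n}\delta_t^2\le n^{-c}.
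\end{equation}

\textbf{II. The measure and its entropy.} Let $\P'$ be the law of $\xi$ given $|\xi|\le\sqrt m$. Its mean $\mu'$ is $o(m^{-1/2})$. Put $\check\xi:=\xi\1\{|\xi|\le C_\eta\}$ and $u(\xi):=(\check\xi-\E'\check\xi)/\mathrm{Cov}'(\check\xi,\xi)$. If the constant $C_\eta$ is large enough, then $u$ is bounded uniformly in $n$, and
\[
\E'u=0,\qquad\E'u\xi=1,\qquad\E'u^2\le1+\eta .
\]
With $g$ as in Lemma~\ref{filter}, define recursively
\[
b_t^*:=\bar b_t+\sum_{k=1}^{t-1}g_k\varepsilon_{t-k},\qquad b_t:=b_t^*\1\{|b_t^*|\le m^{-1/8}\},\qquad\varepsilon_t:=\xi_t-b_t .
\]
Under $\Q$, let $\xi_t$ have conditional density $1+(b_t-\mu')u(\cdot)$ with respect to $\P'$, given $\F_{t-1}$. Its conditional density with respect to the law of $\xi$ is then
\begin{equation}\label{dens}
(1+O(m^{-1/8}))\,\1\{|\xi_t|\le\sqrt m\}.
\end{equation}
The $\varepsilon_t$ are $\Q$-martingale differences, bounded by $2\sqrt m$, with conditional variances at most $1+o(1)$. By the chain rule for relative entropy,
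\[
H(\Q|\P)\le\log2-n\log\P\{|\xi|\le\sqrt m\}+\tfrac12(1+\eta+o(1))\sum_{t\le n}\E_\Q(b_t-\mu')^2 .
\]
The second term and $n\mu'^2$ are $o(N)$. Also $\sum_t\E_\Q(b_t^*)^2\le(\theta+o(1))N$, by \eqref{drift} and Lemma~\ref{filter}. This proves (i).

Freedman's (1975) inequality states that a martingale sum with increments bounded by $R$ and total conditional variance at most $\sigma^2$ exceeds $x$ in modulus with probability at most $2\exp\{-x^2/(2\sigma^2+2Rx)\}$. For $b_t^*-\bar b_t$ we may take $R=Cm^{-1/6}$ and $\sigma^2=C/m$. So, outside an event of $\Q$-probability at most $2n\exp(-cm^{1/24})$, we have $b_t=b_t^*$ for all $t\le n$. In that case $\xi=\bar b+g*\varepsilon$, and hence
\begin{equation}\label{rep}
x_t=\beta y(t/n)+\delta_t+(\tilde a*\varepsilon)_t .
\end{equation}

\textbf{III. The variance that remains.} Let $k_1:=\lceil m\beta^{-6}\rceil$. Put $c_k:=a_k$ for $k<k_1$, and $c_k:=\tilde a_k$ for $k\ge k_1$. The Cauchy--Schwarz inequality gives $|\tilde a_k-a_k|\le C\beta m^{-1/2}$ for $k\le n$. Therefore $\sum_{k<k_1}(\tilde a_k-a_k)^2\le C\beta^{-4}$ and $\max_{k_1\le k\le n}|c_k|\le n^{-c}$. By Lemma~\ref{filter},
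\begin{equation}\label{tail}
\sum_{k\ge k_1}c_k^2=\log(m/k_1)-\log(\theta/\theta_0)+o(1)=O(\log\beta).
\end{equation}
Let $\tilde s_k:=\E[(c_k\xi/\beta)^2\wedge1]$ and $\tilde v_k:=\sum_{i<k}\tilde s_i$, so that $\tilde v_k=v_k$ for $k\le k_1$. By \eqref{v2} and \eqref{tail}, uniformly in $m\le k\le n$,
\begin{equation}\label{vt}
v-o(1)\le\tilde v_k\le v-\beta^{-2}[\log(\theta/\theta_0)+o(1)].
\end{equation}

\textbf{IV. Conditional expectations.} Suppose \textbf{HL1--2} hold, and put $\tilde X_{t,k}:=\beta y(t/n)+\sum_{i=k}^{t-1}c_i\varepsilon_{t-i}$. We claim that
\begin{equation}\label{claim}
\frac1n\sum_{t=J}^n\ \max_{J\le k\le t}\E_\Q\Big|\E_\Q[f_n(x_t/\beta)|\F_{t-k}]-F(\tilde X_{t,k}/\beta,\tilde v_k)\Big|=o(\beta^{-2}).
\end{equation}
Consider first $k=J$, and let $x_t':=x_t-\sum_{i<J}a_i\xi_{t-i}$. By \eqref{dens} and \textbf{HL2},
\[
\E_\Q[f_n(x_t/\beta)|\F_{t-J}]=F(x_t'/\beta,v_J)+o(\beta^{-2})+O(Jm^{-1/8}+JB/m).
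\]
When \eqref{rep} holds,
\[
x_t'-\tilde X_{t,J}=\delta_t+\sum_{i<k_1}(\tilde a_i-a_i)\varepsilon_{t-i}-\sum_{i<J}a_ib_{t-i}.
\]
The $L^1(\Q)$ norm of the right side, averaged over $t$, is $O(\beta^{-2})$. As $F$ is bounded and Lipschitz, this settles the case $k=J$.

To pass from $k$ to $k+1$, apply \eqref{taylor} with $z=c_k\varepsilon_{t-k}/\beta$ and $s=\tilde s_k$, and condition on $\F_{t-k-1}$. The first order term vanishes. By \eqref{dens} and $|b_t|\le m^{-1/8}$, what is left is at most a constant times
\[
\E\chi\Big(\frac{c_k(1+|\xi|)}\beta\Big)+\frac{|c_k|^3}{\beta^3}+\frac{c_k^2}{\beta^2m^{1/8}}
+\E\Big[\Big(\frac{c_k^2\xi^2}{\beta^2}\wedge1\Big)\1\{|\xi|>\sqrt m\}\Big].
\]
The sum of these bounds over $k<k_1$ is $o(\beta^{-2})$, by \eqref{lind} and $k_1\P\{|\xi|>\sqrt m\}=O(\beta^{-6})$. For $k_1\le k<n$, since $\chi(z)\le z^2(1\wedge|z|)$, the bound is at most $C\beta^{-2}c_k^2[n^{-c}+r(n^c)]$. Its sum is again $o(\beta^{-2})$, by \eqref{tail} and \eqref{r}. This proves \eqref{claim}.

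For (ii), take $k=t\ge m$ in \eqref{claim}, and note that $\tilde X_{t,t}=\beta y_*$. Since $\partial_wF(y_*,v)=-\kappa/2$, \eqref{vt} gives
\[
F(y_*,\tilde v_t)\ge q+\frac\kappa{2\beta^2}[\log(\theta/\theta_0)+o(1)].
\]
The terms with $t<m$ contribute at least $-\beta^2q/\kappa=o(N)$ to $S_n$, and (ii) follows.

For (iii) we may assume $f\ge0$, so that \eqref{claim} applies by Lemma~\ref{llt}. Take $k=m$. Then $\tilde v_m\to v$, and by \eqref{tail}, $\tilde X_{t,m}/\beta-y(t/n)\to0$ in $L^2(\Q)$ uniformly in $t\ge m$. The variables $f(x_t/\beta)-\E_\Q[f(x_t/\beta)|\F_{t-m}]$ are bounded, and are uncorrelated at lags of $m=o(n)$ or more. Their average thus tends to zero, which gives (iii).
\end{proof}

\section{Proofs under low-level conditions}

\begin{proof}[Proof of Theorem \ref{add}]
Adding a constant to $f$ and $q$, we may assume $f\ge0$. Then \textbf{HL1} is trivial, \textbf{HL2} holds by Lemma~\ref{llt}, and \textbf{HL3} is assumed.
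\end{proof}

\begin{proof}[Proof of Theorem \ref{ker}]
Subtracting $x$ from $x_t^-$ for $t\ge1$ preserves \textbf{FR}, so let $x=0$. Take $f_n(y):=(\beta/h_n)K(\beta y/h_n)$ and $F(y,w):=\varphi_w(y)$. Condition (ii) gives \textbf{HL1}. By Lemma~\ref{llt} and condition (i),
\[
\E f_n(y+x_k^+/\beta)=\int K(u)\,p_k(h_nu/\beta-y)\,du=\varphi_{v_k}(y)+O(h_n^2/\beta^2)+o(\beta^{-2}),
\]
which gives \textbf{HL2} because $h_n\to0$. Finally, \textbf{HL3} holds with $y_*=0$ and $\kappa=q/v$.
\end{proof}

\section{Proofs of Theorems \ref{univ} and \ref{emp}}

\begin{proof}[Proof of Theorem \ref{univ}]
Take $\alpha=1$. By \eqref{mn},
\[
v\beta^2+o(1)=\beta^2v_{m_n}=\sum_{k<m_n}a_k^2-\Gamma_n=\log m_n+c_a-\Gamma_n+o(1),
\]
which proves the first assertion. It remains to show that $\Gamma_n\to0$ if and only if \eqref{U} holds. Write $\omega(x,x'):=\E[\xi^2\log|\xi|\,\1\{x<|\xi|\le x'\}]$.

Suppose \eqref{U} holds. The sum $\sum_{k<m_n}(a_k^2\xi^2-\beta^2)^+$ vanishes unless $|\xi|>c\beta$, and is then at most $C\xi^2\log(|\xi|\wedge n)$. Hence
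\[
\Gamma_n\le C\omega(c\beta,n)+Cr(n)\log n .
\]
The interval $(c\beta,n]$ is covered by two intervals of the form $(x,e^x]$ with $x\ge c\beta$, so the first term tends to zero. With $n_0:=n$ and $n_{i+1}:=e^{n_i}$,
\[
r(n)\log n\le\sum_{i\ge0}\frac{\log n}{\log n_i}\,\omega(n_i,n_{i+1})\le2\sup_{x\ge n}\omega(x,e^x)\to0 .
\]

Conversely, suppose $\Gamma_n\to0$. Choose $k_0\ge1$ such that $a_k^2\ge1/(2k)$ for $k\ge k_0$. If $\beta^2<|\xi|\le\sqrt{m_n}$ and $k_0\le k\le|\xi|/4$, then $k<m_n$ and $a_k^2\xi^2-\beta^2\ge\xi^2/(4k)$. Hence $\Gamma_n\ge c\,\omega(\beta^2,\sqrt{m_n})$, and so $\omega(C_1\log n,n^{c_1})\to0$ for some $C_1,c_1>0$. For large $x$, the interval $(x,e^x]$ is covered by the two intervals $(C_1\log n,n^{c_1}]$ with $n=\lfloor e^{x/C_1}\rfloor$ and $n=\lceil e^{x/c_1}\rceil$. This gives \eqref{U}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{emp}]
\textbf{(i).} The set $O$ contains a law $\varpi*N[0,v]$ with $\varpi$ finitely supported, $v\in(0,\sigma_+^2)$ and $v>v(\nu)-\eta\sigma_+^2/2$. (If $v(\nu)=0$, use that $\nu*N[0,v]\to\nu$ as $v\to0$.) Let $y(\cdot)$ be a step function that maps Lebesgue measure on $[0,1]$ to $\varpi$. Lemma~\ref{tilt} provides $\Q$ with $H(\Q|\P)\le CN$ and $\Q\{\hat\nu_n\in O\}\to1$. By the entropy inequality,
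\[
-\log\P\{\hat\nu_n\in O\}\le\frac{H(\Q|\P)+\log2}{\Q\{\hat\nu_n\in O\}}\le CN=n^{1-v/\sigma_+^2+o(1)}.
\]

\textbf{(ii).} Choose $v\in(v(\nu),\sigma_+^2)$ with $v<v(\nu)+\eta\sigma_+^2/2$. The set $\mathcal G_v$ is convex and does not contain $\nu$. It is closed, because convergence of $\varpi_i*N[0,v]$ forces $\{\varpi_i\}$ to be tight. By the Hahn--Banach theorem there are a bounded continuous $f$ and $c_1>0$ such that $\nu$ lies in
\[
O:=\Big\{\nu':\int f\,d\nu'>\bar F(v)+2c_1\Big\},\qquad\text{where }F(\cdot,w):=f*\varphi_w .
\]
By Lemma~\ref{llt}, $\E[f(x_t/\beta)|\F_{t-m}]\le\bar F(v)+o(1)$ uniformly in $t\ge m$. So for large $n$, $\hat\nu_n\in O$ implies that
\[
\Sigma_n:=\sum_{t=m}^n\big\{f(x_t/\beta)-\E[f(x_t/\beta)|\F_{t-m}]\big\}>c_1n .
\]
Within each residue class modulo $m$, the summands form at most $N$ bounded martingale differences. H\"older's inequality across the classes, and Hoeffding's lemma within them, give $\E e^{\lambda\Sigma_n}\le e^{C\lambda^2mn}$ for all $\lambda>0$. Optimising over $\lambda$ yields $\P\{\hat\nu_n\in O\}\le e^{-cN}$, where $N=n^{1-v/\sigma_+^2+o(1)}$.
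\end{proof}

\end{document}
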